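# Minimax Change Tracking in Multi-Play Bandits with Mandatory Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless access point often has to follow the best of $K$ changing links while serving every link at regular intervals. Ghatak modeled this as a bandit in which a group of arms can be played for its average reward, and each of $N_{\rm C}$ changes affects a uniformly selected arm. The regret bound stated there grows as $N_{\rm C}\sqrt T+T^{9/10}$, and general switching-bandit algorithms give $\sqrt{KN_{\rm C}T}$. We show that, at noise level $\sigma$ and up to logarithmic factors, the minimax regret is
$$\min\Big\{T,\;K+N_{\rm C}+\sqrt{(1+N_{\rm C}/K)(1+\sigma^2K)\,T}\Big\}.$$
For constant noise this is $\sqrt{(K+N_{\rm C})T}$, so the numbers of arms and of changes add rather than multiply. Our algorithm, UCB-GE, does not know $N_{\rm C}$ and needs no condition on the size or spacing of the changes. We also determine the rate when the changed arm is partly or fully predictable. Group plays improve the rate when $\sigma$ is small, by a factor of up to $\sqrt K$.

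## I. Introduction

In a non-stationary multi-armed bandit, an arm that was found to be poor may later become the best. The player must therefore keep revisiting inferior arms. With $K$ arms, $N_{\rm C}\ge1$ changes and $T$ slots, this costs about $\sqrt{KN_{\rm C}T}$ in the worst case, since every change may force a new search through all the arms.

Ghatak [1] proposed a model with more structure. The player may play a set of arms and observe their average reward. Each change affects one uniformly selected arm. Every arm must be probed in each episode of $\sqrt T$ slots. For the algorithm TS-GE, Theorem 1 of [1] states the regret bound
$$\mathcal O\Big(K\log T+\sqrt T\max\{N_{\rm C}(1+\log K),\,T^{2/5}\}\Big).\tag{1}$$
It assumes changes of size at least $2\sigma$, at most one change per episode, and a lower bound on the probability of a change in each slot. We remove these three assumptions and replace (1) by the optimal rate. Throughout, $\tilde{\mathcal O}$ hides powers of $\log T$.

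### A. Related Work

**Non-stationarity:** ADSWITCH [2] attains $\tilde{\mathcal O}(\sqrt{KN_{\rm C}T})$ without knowing $N_{\rm C}$, as does the reduction of Wei and Luo [3]. Later work replaced $N_{\rm C}$ by the number of best-arm switches [4] or of significant shifts [5], and extended the guarantee to oblivious adversarial losses [6]. Min and Russo [7] bound Bayesian regret through the entropy rate of the best arm. Under uniform selection, all these measures of change can be of order $N_{\rm C}$.

Besson *et al.* [8] restart only the arm that changed, under detectability conditions. Levy *et al.* [9] partition the arms into $P$ known classes, of sizes $K_p$ and with $N_p$ changes, and obtain $\tilde{\mathcal O}((PT\sum_p(N_p+1)K_p)^{1/2})$. This helps when the changes are concentrated on a few arms. When they are spread evenly, it is at least $\sqrt{KN_{\rm C}T}$ for every partition. To our knowledge, no earlier bound adds $K$ and $N_{\rm C}$ under the square root.

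**Multiple Plays:** The classical model [10] reveals the reward of each played arm. Gopalan *et al.* [11] use general sensing actions to detect one change, with delay as the objective. With single plays, the $\sqrt{KN_{\rm C}T}$ lower bound for arbitrary changes holds even without noise [12].

**Frequency of Probing:** Age-of-information bandits [13] make freshness the objective in a stationary environment. Following [1], we treat it as a constraint.

### B. Motivation and Contribution

The usual lower bounds repeatedly raise a hidden arm and then lower that same arm. An environment that selects arms uniformly can lower the leading arm only about once in $K$ changes. In between, the best mean can only rise. The other arms then fall further behind and become cheaper to check. Our contributions build on this observation.

- We measure non-stationarity by a *cumulative hazard* $D$. It never exceeds the expected number of change points, and is at most $N_{\rm C}/K$ under uniform selection.
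- We design UCB-GE, whose regret has leading term $\tilde{\mathcal O}(\sqrt{(1+D)(1+\sigma^2K)T})$ without knowledge of $D$ (Theorem 1). This improves the known bounds even for ordinary single-play bandits.
- We prove a lower bound that matches up to logarithmic factors, from uniform to adversarial selection of the changed arm (Theorem 2).

Several ingredients are borrowed. Probing followed by group exploration is from [1]. Randomly launched checks whose rate grows with the evidence are from [2], and testing an optimistic index is from [3]. A related credit rule tunes a learning rate in [6]. Our index uses the intersection-of-confidence-intervals rule [14], and our group statistic is a second-moment sketch [15]. The new steps are to price a check by the current gaps, and to bound the sum of these prices by the hazard (Lemmas 5 and 6).

Section II gives the model and Section III the algorithm. Section IV contains the analysis, and Section V the lower bound and comparisons. Sections VI and VII give applications and conclusions. The proofs are in the appendices.

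**Table I.** Regret bounds for $1\le N_{\rm C}\le\sqrt T$, without logarithmic factors.

| Changed arm, noise | TS-GE [1] | Benchmarks [2]–[6] | This paper (optimal) |
|---|---|---|---|
| Uniform, constant $\sigma$ | $K+N_{\rm C}\sqrt T+T^{9/10}$ | $\sqrt{KN_{\rm C}T}$ | $\sqrt{(K+N_{\rm C})T}$ |
| Uniform, $\sigma^2\le1/K$ | $K+N_{\rm C}\sqrt T+T^{9/10}$ | $\sqrt{KN_{\rm C}T}$ | $K+\sqrt{(1+N_{\rm C}/K)T}$ |
| Arbitrary, $\sigma^2\le1/K$ | outside the model | $\sqrt{KN_{\rm C}T}$ | $K+\sqrt{N_{\rm C}T}$ |

## II. Problem Setup

There are $K$ arms and $T$ slots, with $2\le K\le T$. Arm $i$ has mean $\mu_i(t)\in[0,1]$ in slot $t$, and $\mu^*(t)=\max_i\mu_i(t)$. The array $\mu$ may be random, but it is drawn before play begins.

**Reward distribution:** Given $\mu$, the rewards $R_i(t)$ are independent. The law of $R_i(t)$ depends only on $i$ and $\mu_i(t)$, and satisfies $\mathbb E\,e^{\lambda(R_i(t)-\mu_i(t))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. This includes the truncated Gaussian rewards of [1], after rescaling. The player knows $K$, $T$ and $\sigma>0$. For noiseless rewards one may take $\sigma=1/K$.

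**Multiple plays:** The feedback is that of [1].

**Assumption 1.** In slot $t$ the player chooses a nonempty set $S_t$ of arms and observes only $|S_t|^{-1}\sum_{i\in S_t}R_i(t)$.

### A. Non-stationarity model

**Mandatory probing requirement:** Time is divided into episodes of $T_{\rm l}$ slots. In [1], $T_{\rm l}=\sqrt T$.

**Condition 1.** In every episode, each arm belongs to at least one played set.

**Change model:** Arm $i$ *changes* at $t$ if $\mu_i(t)\ne\mu_i(t-1)$. Let $M$ be the number of such pairs $(i,t)$, and define
$$N=\mathbb EM,\qquad D=\mathbb E\sum_{t=2}^T\max_i\ \mathbb P\big(i\text{ changes at }t\mid\mu(1),\dots,\mu(t-1)\big).$$
Clearly $D\le N\le KD$. Several arms may change at once. For deterministic $\mu$, the hazard $D$ is the number of slots with a change.

Let $w_t$ be any arm determined by the means, the rewards and the player's coins up to slot $t$. Given the past means, the past rewards and coins are independent of the next means. Therefore
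$$\mathbb E\,\#\{t:\ w_{t-1}\text{ changes at }t\}\le D.\tag{2}$$

**Definition 1.** Let $k\in\{1,\dots,K\}$. A *$k$-spread* environment is generated slot by slot as follows. It first decides whether the slot is a change point. If so, it selects one arm and moves its mean by an arbitrary amount, possibly zero. Given all earlier decisions, no arm is selected with probability above $1/k$.

Uniform selection is the case $k=K$, and arbitrary selection is $k=1$. With at most $N_{\rm C}$ change points in expectation,
$$N\le N_{\rm C},\qquad D\le N_{\rm C}/k.\tag{3}$$

### B. Policy Design

Write $\mu_S(t)$ for the average mean of the arms in $S$. Subject to Condition 1, the player minimizes
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\mu^*(t)-\mu_{S_t}(t)\big).$$

We meet Condition 1 by playing all arms in the first slot of each episode and discarding the observation. This costs at most $\lceil T/T_{\rm l}\rceil$. Deleting those slots does not increase $N$. By a union bound over the deleted slots and the tower property, it does not increase $D$. If fewer than $K$ slots remain, they cost at most $K$. We may therefore design and analyze the algorithm on the remaining slots, without Condition 1.

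## III. UCB-GE: Algorithm Description and Features

UCB-GE normally plays the arm with the largest upper confidence index. At random times it starts a *sweep*, which looks for an arm whose mean has risen above all the indices. Arms close to the top are checked singly. The others are checked in groups by broadcast probing (BP), and an alarm triggers group exploration (GE). Set
$$L=\lceil6\ln T\rceil,\qquad\varepsilon(n)=\sigma\sqrt{2L/n},\qquad\varepsilon(0)=\infty,\qquad\theta=8\sigma L.$$

### A. Initialization and indices

A *sample* is a play of one arm whose reward updates that arm's index. The first $K$ slots sample each arm once.

Each arm keeps a *run* of its most recent samples. Every window of $n$ consecutive samples in the run, with average $\bar y$, gives an interval $[\bar y-\varepsilon(n),\bar y+\varepsilon(n)]$. Let $\mathcal I_i$ be the intersection of these intervals. A new sample is appended to the run unless that would make $\mathcal I_i$ empty. In that case the arm is *reset*, and the new sample alone forms its new run.

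The index $U_i$ is the projection of $\max\mathcal I_i$ onto $[0,1]$. We write $U_i(t)$ for its value at the beginning of slot $t$. The *leader* is an arm attaining $U^*(t)=\max_iU_i(t)$.

### B. Alternating greedy play and BP

There are $J=\lceil\log_2T\rceil\le L$ *scales* $g=2^{-1},\dots,2^{-J}$. The slots after initialization are assigned to them cyclically, and the slots of a scale are its *turns*. For scale $g$ define
$$x(t)=U^*(t)+g,\qquad\Delta_i(t)=x(t)-U_i(t)\in[g,2],\qquad H(t)=1+\theta^2\sum_i\frac1{\Delta_i(t)}.$$
We call $x$ the *target* and $H$ the *price*. Note that $gH\le C_0:=1+\theta^2K$.

Each scale keeps a credit $C$, initially $C_0$, and an alarm count $F$, initially $0$. Its current budget is
$$b=\sqrt{C/T}+F/T.$$

A sweep started in slot $t$ freezes $x$, $\Delta_i$, $H$ and the baselines $z_i=U_i(t)$. Its *work list* consists of the following items, handled one at a time. Finished items are skipped without using a turn.

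**Near arms:** Arm $i$ is near if $\Delta_i<4\theta$. Let $\nu_i(s)$ count all its samples in slots $t,\dots,s-1$, by any scale. The sweep samples it until a turn $s$ at which
$$2\varepsilon(\nu_i(s))<\max\{\Delta_i,\ x-U_i(s)\}.\tag{4}$$

**Arm Grouping Strategy:** For each $j\ge0$, divide the arms with $4\theta2^j\le\Delta_i<4\theta2^{j+1}$ into groups of size $4^j$, with at most one smaller group. Such a group $G$ has $\delta_G:=4\theta2^j\ge4\theta\sqrt{|G|}$.

A *probe* of $G$ plays a fresh uniformly random subset $S\subseteq G$ and computes $Y=\sum_{i\in S}(R_i-z_i)$. This reward does not update any index. If $S$ is empty, then $Y=0$ and the slot is used to sample the leader.

A *BP test* first removes from $G$ all arms sampled since the sweep began. It then makes $2L+1$ probes. It raises an *alarm* if $\max Y-\min Y>\theta\sqrt{|G|}$, and is *quiet* otherwise. The group is finished when it is empty or a test is quiet.

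### C. Policy after change detection

After an alarm, GE splits the current set into two halves whose sizes differ by at most one. It probes each half $G'$ exactly $2q$ times and keeps the half with the larger value of
$$\hat v(G')=\frac1{2q|G'|}\sum_{l=1}^q(Y_{2l}-Y_{2l-1})^2.$$
Here $q=\lceil c_0L^3\rceil$, with a universal constant $c_0$ fixed in Appendix B. GE repeats this until one arm remains, and then samples that arm. This takes $\mathcal O(L^4)$ turns. The sweep then returns to $G$ for a new BP test.

> **Algorithm 1: UCB-GE.** Sample each arm once. Then, in each slot $t>K$:
>
> 1. Every scale with no sweep in progress starts one with probability $\min\{1,b/H(t)\}$.
> 2. The scale $g$ whose turn it is applies the first rule that fits.
>    - (a) If it has no sweep in progress, sample the leader.
>    - (b) If GE is in progress, make its next play.
>    - (c) If $U^*(t)\ge x$, the frozen target, sample the leader. This is a *wait*. At its $\lceil H/g\rceil$-th wait the sweep ends in *success*, and $C\leftarrow C+gH$.
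>    - (d) If work remains, make its next play. On an alarm, set $F\leftarrow F+1$ and begin GE.
>    - (e) Otherwise sample the leader. The sweep ends in *failure*.

### D. Illustrative Example

Suppose that all indices start at $0$, and that distinct arms rise one after another to $g,2g,3g,\dots$, where $g=1/K$. After $j$ rises,
$$gH=g+\theta^2\Big(\frac{K-j}{j+1}+\sum_{l=1}^j\frac1l\Big).$$
The first value is about $\theta^2K$, but the sum over all $j\le K$ is only $\mathcal O(1+\theta^2K\log K)$. Thus $K$ successive new leaders cost little more than the first one. Lemma 5 is the general form of this calculation.

## IV. Analysis of UCB-GE

A *segment* of an arm is a maximal interval on which its mean is constant. There are $K+M$ segments in all. Let $n_i$ count the samples taken so far in the current segment of arm $i$. Let $n_i'$ count those among them that belong to the current run.

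**Lemma 1.** With probability at least $1-2T^{-3}$, the following hold.

(a) An index can increase only at a reset. An arm has no reset in its first segment, and at most one in each other segment. After a reset, $U_i\ge\mu_i$ for the rest of the segment.

(b) Once initialization is complete, at the beginning and at the end of every slot $t$,
$$\mu_i(t)-2\varepsilon(n_i)\le U_i\le\mu_i(t)+2\varepsilon(n_i').$$

(c) For each $n\ge0$, at most $2(K+M)$ samples are taken from an arm that has $n_i'=n$ just before the sample.

*Proof.* See Appendix A.

### A. Probability of Missed Detection

The next two lemmas hold conditionally on $\mu$ and on the history before the first probe of a test. The first allows other arms to change during the test.

**Lemma 2.** The following event has probability at most $5Le^{-L}$. A BP test is quiet, although at each of its probes some $i\in G$ has $|\mu_i-z_i|\ge4\theta\sqrt{|G|}$.

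*Proof.* See Appendix B.

### B. Probability of False Alarm

An alarm may be caused by many small changes. Even then, GE finds an outdated arm.

**Lemma 3.** The following event has probability at most $10Le^{-L}$. A BP test raises an alarm, all means stay constant from its first probe to the end of GE, and GE ends at an arm with $|\mu_i-z_i|\le2\varepsilon(1)$.

*Proof.* See Appendix B.

Let $\mathcal E$ be the event that the conclusions of Lemma 1 hold and that the events of Lemmas 2 and 3 occur for no test. There are at most $T$ tests, so $\mathbb P(\mathcal E^c)=\mathcal O(T^{-3})$.

### C. On the Regret of UCB-GE

Fix a scale $g$. Let $C_T$ and $F_T$ be the final values of its counters, and let $W$ be the total price of its sweeps. The *charge* of slot $s$ is $U^*(s)-U_i(s)$ if it samples arm $i$, and $U^*(s)-\mu_S(s)$ if it probes a nonempty set $S$. Charges are at most $1$.

**Lemma 4.** On $\mathcal E$ the following hold, with a universal constant $\kappa$.

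(a) If some arm has a constant mean of at least $x$ from the start of a sweep through slot $s$, the sweep does not fail in slot $s$.

(b) $F_T\le2M+1$.

(c) A sweep with $f$ alarms lasts at most $\kappa(L^2H/g+L^5f)$ slots.

(d) The turns of the scale have total charge at most $\mathcal O(LW+L^4(M+1))$.

*Proof.* See Appendix C.

The key fact is that prices have a small sum along rising targets.

**Lemma 5.** Let $K<t_1<t_2<\cdots$ be slots, and let $x(t_l)\le y_l\le x(t_l)+3g$. Suppose that $y_{l+1}\ge y_l+g/2$ for all but at most $B$ indices $l$. Then, on $\mathcal E$,
$$\sum_lgH(t_l)\le7(B+1)+8\theta^2L\big(K(B+1)+M\big).\tag{5}$$

*Proof.* See Appendix D.

Put
$$\Lambda=(1+D)(1+\theta^2KL),\qquad Q=\sqrt{\Lambda T}.$$
If $\mathbb EB\le D$, then the right side of (5) has expectation at most $16\Lambda$, because $N\le KD$. This keeps the learned budget from growing too large.

**Lemma 6.** $\mathbb EC_T=\mathcal O(\Lambda)$ and $\mathbb EW=\mathcal O(Q+N)$.

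*Proof.* See Appendix D.

**Theorem 1.** In every environment, UCB-GE with one broadcast slot per episode satisfies Condition 1 and has
$$\mathcal R(T)=\mathcal O\Big(K+\frac T{T_{\rm l}}+\Big[N+\sqrt{(1+D)(1+\sigma^2K)\,T}\Big]\log^6T\Big).$$
The implied constant is universal. The algorithm runs in polynomial time and knows neither $N$ nor $D$.

*Proof.* See Appendix E.

**Corollary 1.** In the ordinary bandit with rewards in $[0,1]$, single plays and no probing requirement, UCB-GE has regret $\tilde{\mathcal O}(\sqrt{K(1+D)T})$. Under uniform selection this is $\tilde{\mathcal O}(\sqrt{(K+N_{\rm C})T})$.

*Proof.* Take $\sigma=1/2$ and omit the broadcast slots. Since $4\theta>2$, every arm is near and no group is played. Finally, $\min\{T,K+N\}\le\sqrt{K(1+D)T}$. ∎

## V. Discussion on Regret

By (3), Theorem 1 gives regret $\mathcal O(\Psi\log^6T)$ in $k$-spread environments, where
$$\Psi=\min\Big\{T,\ K+N_{\rm C}+\frac T{T_{\rm l}}+\sqrt{\Big(1+\frac{N_{\rm C}}k\Big)(1+\sigma^2K)\,T}\Big\}.$$
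Every term is necessary, even for a player who knows $k$ and $N_{\rm C}$.

**Theorem 2.** Let $1\le k\le K$, $0\le N_{\rm C}\le T$ and $T_{\rm l}\le\sqrt T$, and let the rewards be Gaussian with variance $\sigma^2$. Every policy satisfying Condition 1 has regret $\Omega(\Psi/\log^3T)$ in some $k$-spread environment with at most $N_{\rm C}$ change points.

*Proof.* See Appendix F.

**Comparison with TS-GE:** Take $k=K$, $T_{\rm l}=\sqrt T$, $N_{\rm C}\le\sqrt T$ and constant $\sigma$. Our bound is then at most $\tilde{\mathcal O}(\sqrt{KT}+T^{3/4})$. This is polynomially smaller than (1) for $K\le T^{4/5-\epsilon}$, with any fixed $\epsilon>0$. For $K\ge\sqrt T$ it is $\tilde{\mathcal O}(\sqrt{KT})$, which is unavoidable even without changes.

The theorem of [1] also assumes a per-slot change probability $p_{\rm b}\ge1-T^{-1/(\sqrt T-T^{2/5})}$. An episode is then free of changes with probability at most $1/T$. Hence $N_{\rm C}=\sqrt T$ with high probability, and (1) is at least linear in $T$. The bound $\tilde{\mathcal O}(\sqrt{KT}+T^{3/4})$ still holds in this regime.

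**Comparison with switching bounds:** Let all means start at $0$. Let the $j$-th of $K$ evenly spaced change points move a uniformly selected arm to $j/K$. The best arm switches $\Omega(K)$ times in expectation. For large $T$, there are also $\Omega(K)$ significant shifts in the sense of [5]. The bounds of [2]–[6] are then of order $K\sqrt T$, while Corollary 1 gives $\tilde{\mathcal O}(\sqrt{KT})$.

**The value of group plays:** For constant $\sigma$, group plays do not improve the rate, apart from meeting Condition 1 cheaply. For $\sigma^2\le1/K$ and arbitrary single-arm changes, they reduce the single-play rate $\sqrt{KN_{\rm C}T}$ of [12] to $K+\sqrt{N_{\rm C}T}$. A cost per change that is polylogarithmic in $K$, which was the aim of [1], is thus attainable at low noise even without uniform selection.

## VI. Case Studies in Wireless Networks

We evaluate Theorem 1 for idealized versions of the two applications in [1].

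### A. Case Study 1: Edge offloading

Suppose there are $K=\sqrt T$ servers, and the load of one uniformly chosen server changes in each of $\sqrt T$ epochs. With constant noise, both (1) and $\sqrt{KN_{\rm C}T}$ are at least linear in $T$. UCB-GE has regret $\tilde{\mathcal O}(T^{3/4})$.

### B. Case Study 2: Information and power transfer

Suppose that blockages affect $K\le\sqrt T$ devices one at a time in an arbitrary order, and that averaging over fading gives $\sigma^2\le1/K$. UCB-GE powers every device once per $\sqrt T$ slots. Its regret is $\tilde{\mathcal O}(\sqrt{(1+N_{\rm C})T})$, with no polynomial dependence on the number of devices.

## VII. Conclusion

We determined the minimax regret of the multi-play model of [1] up to logarithmic factors. The factor $N_{\rm C}$ in the classical rate becomes the cumulative hazard, and the factor $K$ becomes $1+\sigma^2K$. One algorithm attains this rate without knowing the amount of change. We have not optimized the logarithmic factors, and adaptation to an unknown noise level remains open.

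## Appendix A: Proof of Lemma 1

Given $\mu$, the noises in the successive samples of an arm, padded with zeros, are $\sigma$-sub-Gaussian martingale differences. A fixed window of length $n$ therefore has average noise larger than $\varepsilon(n)$ in absolute value with probability at most $2e^{-L}$. There are at most $KT^2$ windows. So with probability at least $1-2T^{-3}$ this happens for no window, which we now assume.

(a) Between resets, $\mathcal I_i$ only shrinks. If a run lies within one segment, all its intervals contain the mean of that segment. Then $U_i\ge\mu_i$, and no further sample from the segment causes a reset. This applies in the first segment and after every reset.

(b) If $n_i'\ge1$, the window of the last $n_i'$ samples gives
$$\mathcal I_i\subseteq[\mu_i-2\varepsilon(n_i'),\ \mu_i+2\varepsilon(n_i')].$$
This proves the upper bound, and also the lower bound when $n_i'=n_i$. If $n_i'<n_i$, the run lies within the segment, so $U_i\ge\mu_i$. Projection onto $[0,1]$ preserves these inequalities.

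(c) Within a segment, $n_i'$ increases by one with each sample, except at the one possible reset. So it takes each value at most twice. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Write $e_i=\mu_i-z_i$.

**Lemma 2.** Consider a probe after the first, and an arm $w\in G$ with $|e_w|\ge4\theta\sqrt{|G|}$. Condition on the past and on $S\setminus\{w\}$. The two equally likely values of $\sum_{i\in S}e_i$ differ by $|e_w|$. At least one of them is at distance at least $2\theta\sqrt{|G|}$ from $Y_1$. The probability that such an arm exists at all $2L$ later probes, yet such a value never occurs, is at most $4^{-L}$.

Except with probability $4Le^{-L}$, the noise in each of these probes has absolute value at most $\sigma\sqrt{2L|G|}<\theta\sqrt{|G|}$. Outside these two events, some $|Y_l-Y_1|$ exceeds $\theta\sqrt{|G|}$ and the test raises an alarm. ∎

**Lemma 3.** Until a mean changes, the probes of a given set are i.i.d., whichever slots they occupy. If a mean changes or the procedure is cut short, continue it with fictitious probes from the old laws. This does not affect the event in question. So we may assume that the means are constant.

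Let $v_i\le\sigma^2$ be the reward variance of arm $i$. Put
$$\phi_i=e_i^2/4+v_i/2+\sigma^2,$$
and let $\phi(G')$ be the average of $\phi_i$ over $G'$. A probe is a sum of independent terms $\beta_i(e_i+\xi_i)$, where $\beta_i$ is a fair bit and $\xi_i$ is the noise. Each term has variance $\phi_i-\sigma^2$. Integrating over $\xi_i$ and applying Hoeffding's lemma to $\beta_i$ shows that the centered term is sub-Gaussian with variance proxy $e_i^2/4+\sigma^2\le\phi_i$.

Except with probability $2(2L+1)e^{-L}$, all probes of the test therefore lie within $\sqrt{2L|G|\phi(G)}$ of their common mean. An alarm then implies
$$\phi(G)>\theta^2/(8L)=8L\sigma^2.$$

We use Bernstein's inequality in the following form [16, Secs. 2.7–2.8]. Let $X_1,\dots,X_q$ be i.i.d., centered and sub-Gaussian with variance proxy $\phi$, and let $0<\eta\le1$. Then, for a universal $c_1>0$,
$$\mathbb P\Big(\Big|\frac1q\sum_lX_l^2-\mathbb EX_1^2\Big|>\eta\phi\Big)\le2e^{-c_1q\eta^2}.$$
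Take $X_l=(Y_{2l}-Y_{2l-1})/\sqrt{2|G'|}$, $\eta=1/(4L)$ and $c_0=16/c_1$. GE has at most $L$ levels. So except with probability $4Le^{-L}$, all its estimates satisfy
$$|\hat v(G')+\sigma^2-\phi(G')|\le\eta\,\phi(G').$$

At each level, one half has a value of $\phi$ at least that of its parent. The chosen half thus retains a fraction at least $(1-\eta)/(1+\eta)\ge1-2\eta$ of the parent's value. The final arm has
$$\phi_i\ge(1-2\eta)^L\phi(G)\ge\phi(G)/2>4L\sigma^2.$$
Hence $e_i^2>(16L-6)\sigma^2\ge8L\sigma^2=4\varepsilon(1)^2$. ∎

## Appendix C: Proof of Lemma 4

Let $t$ be the first slot of the sweep.

**(a)** Let $w$ be the arm in question, and suppose that no work remains at turn $s$. We claim that $U_w$ has increased at some point since slot $t$.

Suppose $w$ is near. Then (4) held at some turn $s'\le s$. Lemma 1(b) gives $U_w(s')\ge x-2\varepsilon(\nu_w(s'))$. So (4) forces $2\varepsilon(\nu_w(s'))<\Delta_w$, and hence $U_w(s')>z_w$.

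Suppose instead that $w$ belongs to a group $G$. Since $\mu_w-z_w\ge\Delta_w\ge4\theta\sqrt{|G|}$, no test containing $w$ is quiet. So $w$ was removed, which means that it was sampled. After that sample, $U_w\ge x-2\varepsilon(1)>x-4\theta\ge z_w$.

In both cases $w$ has been reset within its current segment. By Lemma 1(a), $U_w(s)\ge\mu_w\ge x$. Rule (c) therefore takes precedence over rule (e).

**(b)** The *span* of an alarm runs from the first probe of its test to the end of its GE. The spans of one scale are disjoint. At most one is cut by the horizon, and at most $M$ contain a change.

In any other span, GE ends at an arm with $|\mu_i-z_i|>2\varepsilon(1)$. At the first probe, this arm had not been sampled since the sweep began, so $U_i=z_i$. Lemma 1(b) then implies that $n_i=0$. The span therefore contains the first sample of the arm's current segment. Because of initialization, this is not the arm's first segment. So there are at most $M$ such spans.

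**(c)** Give the sweep's sample of a near arm $i$ at turn $s$ the weight $\max\{\Delta_i,x-U_i(s)\}\ge g$. If $\nu_i(s)=0$, the weight is $\Delta_i\le16\theta^2/\Delta_i$. Otherwise, since (4) fails, the weight is at most $2\varepsilon(\nu_i(s))$ and $\nu_i(s)\le8\sigma^2L/\Delta_i^2$. The counts $\nu_i(s)$ are distinct, so the latter weights sum to at most $16\sigma^2L/\Delta_i\le\theta^2/\Delta_i$. Thus
$$\text{the total weight of the near samples is at most }17H.\tag{6}$$

Next, write $\delta_j=4\theta2^j$. If class $j$ has $r_j\ge1$ arms, it has at most $1+r_j4^{-j}$ groups. The values $\delta_j$ of the nonempty classes sum to at most $4$. Every arm $i$ of class $j$ satisfies $\delta_j4^{-j}=16\theta^2/\delta_j\le32\theta^2/\Delta_i$. Therefore
$$\sum_G\delta_G\le32H.\tag{7}$$

By (6) there are at most $17H/g$ near samples. Since $\delta_G>g/2$, (7) shows that there are at most $64H/g$ groups, each with at most one quiet test. There are also at most $\lceil H/g\rceil$ waits, one unfinished test, one final turn, and $\mathcal O(L^4)$ turns per alarm. Turns are $J\le L$ slots apart, which gives (c).

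**(d)** Samples of the leader have charge zero. Work is done only when $U^*<x$, so a near sample has charge at most its weight.

Consider a quiet test during which no mean changes. All its arms have $|\mu_i-z_i|<\delta_G$, so $\mu_i>x-3\delta_G$. Each of its probes has charge at most $3\delta_G$. By (6) and (7), these tests and the near samples contribute $\mathcal O(LH)$ per sweep. So does the one unfinished test, since $H\ge1$.

At most $M$ tests of the scale contain a change, and each contributes $\mathcal O(L)$. Each alarm contributes $\mathcal O(L^4)$, and (b) bounds their number. ∎

## Appendix D: Proofs of Lemmas 5 and 6

**Lemma 5.** Cut the sequence at the exceptional indices into at most $B+1$ *chains*. Since $y_l\in[0,3]$, a chain has at most $1+6/g$ terms. The constant term of $H$ thus contributes at most $7$ per chain.

Fix an arm $i$, and consider the terms of one chain that fall within one run of $i$. Along these terms $U_i$ does not increase. So $y_l-U_i(t_l)$ starts at a value of at least $g$ and grows by at least $g/2$ per term. Also
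$$y_l-U_i(t_l)\le\Delta_i(t_l)+3g\le4\Delta_i(t_l).$$
These terms therefore satisfy
$$\sum_l\frac g{\Delta_i(t_l)}\le\sum_{j=0}^{T-1}\frac8{j+2}\le8L.$$

Chains and runs both divide time into intervals. So for arm $i$, the number of chain–run pairs that meet is at most $B+1$ plus the number of its resets. By Lemma 1(a), these numbers sum over the arms to at most $K(B+1)+M$. ∎

**Lemma 6.** Let $n_g=\lceil128\sigma^2L/g^2\rceil$, so that $2\varepsilon(n_g)\le g/4$. Define
$$V(t)=\max\{\mu_i(t):\ n_i\ge n_g\text{ at the end of slot }t\},$$
with $\max\emptyset=-\infty$. The value $V$ can decrease only when the arm that attains it changes. By (2), the number $B$ of decreases has $\mathbb EB\le D$.

Now work on $\mathcal E$. Lemma 1(b), applied at the end of slot $t-1$, gives
$$U^*(t)\ge V(t-1)-g/4.\tag{8}$$
Call a successful sweep *confirmed* if $V(s)\ge x-g/4$ in one of its slots $s$.

*Confirmed sweeps.* Let their starting slots be $t_1<t_2<\cdots$. If $V$ does not decrease between $t_l$ and $t_{l+1}$, then (8) gives $U^*(t_{l+1})\ge x(t_l)-g/2$. This means $x(t_{l+1})\ge x(t_l)+g/2$. Lemma 5 with $y_l=x(t_l)$ bounds their total credit by the right side of (5).

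*Unconfirmed successful sweeps.* If $n_g=1$, there are none. Indeed, $U^*$ rises to $x$ or above during a successful sweep. So in some slot $s$ of the sweep an arm $i$ is sampled and ends with $U_i\ge x$. At that moment $n_i'\ge1$, and Lemma 1(b) gives $V(s)\ge\mu_i(s)\ge x-g/4$.

Suppose $n_g\ge2$, so that $n_gg^2\le256\sigma^2L$. A wait samples an arm with $U_i\ge x$. If that arm had $n_i'\ge n_g$, Lemma 1(b) would make the sweep confirmed. By Lemma 1(c), the unconfirmed successful sweeps thus contain at most $2(K+M)n_g$ waits in all. The credit $gH$ of a successful sweep is at most $g^2$ times its number of waits. So these sweeps earn at most $512\sigma^2L(K+M)$, which has expectation $\mathcal O(\Lambda)$.

Off $\mathcal E$, counting waits gives $C_T\le C_0+T$, and clearly $F_T\le T$. Hence $\mathbb EC_T=\mathcal O(\Lambda)$, and Lemma 4(b) gives $\mathbb EF_T=\mathcal O(N+1)$.

Finally, the conditional expectation of the price of a sweep launched in a given slot is at most the current budget $b$. The budget never decreases. By Jensen's inequality,
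$$\mathbb EW\le\mathbb E\big[\sqrt{TC_T}+F_T\big]=\mathcal O(Q+N).\qquad∎$$

## Appendix E: Proof of Theorem 1

Initialization costs at most $K$. The regret in a later slot is the sum of $\mu^*-U^*$, the charge, and, if arm $i$ is sampled, $U_i-\mu_i$. The event $\mathcal E^c$ contributes $\mathcal O(1)$ to the expectation of any quantity bounded by $T$.

**Regret from optimism and sweeps.** Order the samples with $n_i'\ge1$ by that count. By Lemma 1(c), the $j$-th count is at least $j/(2(K+M))$. By Lemma 1(b), the terms $U_i-\mu_i$ therefore sum to at most
$$2(K+M)+\mathcal O\big(\sigma\sqrt{L(K+M)T}\big).$$
Since $K+N\le K(1+D)$, the expectation is $\mathcal O(K+N+Q)$. By Lemmas 4(d) and 6, the charges of all scales have expected sum at most $\mathcal O(L^2Q+L^5(N+1))$.

**Regret from undetected changes.** Call a slot $t>K$ *$g$-stale* if $2g\le\mu^*(t)-U^*(t)<4g$, and let $A_g$ count these slots. Then
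$$\sum_{t>K}\big(\mu^*(t)-U^*(t)\big)\le2+4\sum_ggA_g.\tag{9}$$
If $g\le Q/T$, then $gA_g\le Q$. So fix a scale $g>Q/T$.

Divide time into *phases*, which depend only on $\mu$. At the first slot of a phase, choose the best arm of smallest label as its *witness* $w$, and let its *level* be $y=\mu_w$. The next phase begins as soon as $w$ changes or $\mu^*>y+g$.

Let $B$ count the phases that end because the witness changes. By (2), $\mathbb EB\le D$. At every other transition the level rises by more than $g$. Within a phase, $\mu_w=y\le\mu^*\le y+g$. Hence a $g$-stale slot satisfies
$$x(t)\le y\le x(t)+3g.\tag{10}$$
We consider three kinds of $g$-stale slots.

*Case 1: busy slots.* These are the slots in which a sweep of scale $g$ is already in progress, or the starting probability is $1$. Each lies within a sweep. By Lemmas 4 and 6, they contribute at most
$$\kappa\big(L^2\,\mathbb EW+gL^5\,\mathbb EF_T\big)+\mathcal O(1)=\mathcal O\big(L^2(Q+N)+gL^5(N+1)\big)$$
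to $\mathbb E[gA_g]$.

*Case 2: late slots.* These are the slots $t$ at which at most $2\kappa L^2H(t)T/Q$ slots of the phase remain, counting $t$. In each phase that has a late $g$-stale slot, let $t_l$ be the first one and $y_l$ the level. The number of late $g$-stale slots is at most $2\kappa L^2(T/Q)\sum_lH(t_l)$. By (10), Lemma 5 applies with the present $B$. The contribution is $\mathcal O(L^2T\Lambda/Q)=\mathcal O(L^2Q)$.

*Case 3: free slots.* These are the remaining $g$-stale slots. Whether $t$ is free is determined by $\mu$ and the history before $t$. Given these, a sweep starts in a free slot with probability exactly $b/H(t)$. Therefore
$$g\,\mathbb E\,\#\{\text{free slots}\}=\mathbb E\sum_{\text{sweeps started in free slots}}\frac{gH}b,\tag{11}$$
where $b$ is the budget at the start of the sweep. Every term is at most $\sqrt{C_0T}\le Q$. So $\mathcal E^c$ contributes $\mathcal O(Q)$, and we work on $\mathcal E$.

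A successful sweep raises the credit from $C$ to $C+gH\le2C$. Its term satisfies
$$\frac{gH}b\le\frac{gH\sqrt T}{\sqrt C}\le3\sqrt T\big(\sqrt{C+gH}-\sqrt C\big).$$
These terms sum to at most $3\sqrt{TC_T}$, which has expectation $\mathcal O(Q)$ by Lemma 6.

Now consider a sweep in (11) that does not succeed. By (10) and Lemma 4(a), it cannot fail within its phase. So it occupies the rest of the phase. Let $f$ be its number of alarms. Since its first slot is not late, Lemma 4(c) gives
$$\kappa(L^2H/g+L^5f)>2\kappa L^2HT/Q.$$
Because $1/g<T/Q$, this yields $H<L^3Qf/T$. In particular $f\ge1$.

Let $F$ be the alarm count at the start of this sweep. If $f>F$, the sweep more than doubles the count. This happens at most $1+\log_2T$ times, and each such term is at most $Q$. If $f\le F$, then $b\ge F/T$ gives
$$\frac{gH}b\le gL^3Q\,\frac fF\le gL^3Q\log_2\frac{F+f}F.$$
These logarithms sum to at most $\log_2T$. Hence (11) is $\mathcal O(LQ+gL^4Q)$.

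**Total.** There are at most $L$ scales, and $\sum_gg\le1$. Inserting the three cases into (9) and adding the other terms gives regret
$$\mathcal O\big(K+L^4Q+L^5(N+1)\big).$$
Finally, $Q\le8L^{3/2}\sqrt{(1+D)(1+\sigma^2K)T}$. Adding the broadcast slots of Section II-B completes the proof. ∎

## Appendix F: Proof of Theorem 2

Cases 2, 3 and 4 below adapt arguments from [17], [18] and [12], respectively. We first show how to carry them out in a $k$-spread environment.

**Updates.** Let $u=kL$, and let $\zeta_1,\dots,\zeta_T$ be independent and uniform on $\{1,\dots,k\}$. An *update* is specified by an ordered list of $k$ arms and a target mean for each. It lasts $u$ slots. In each of them, the $\zeta_t$-th listed arm is set to its target. To move fewer than $k$ arms, list them first and pad the list with arms whose targets are their current means. An environment built from updates is $k$-spread.

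With probability at least $1-Tke^{-L}\ge1/2$, every $u$ consecutive $\zeta_t$ include all $k$ values, so every update completes. Regret is nonnegative, so we may condition on such a sequence and reveal it to the player, at the cost of a factor $2$.

**Blocks.** Let $m=\lfloor N_{\rm C}/(4u)\rfloor$. If $m\ge1$, use $m$ blocks of length $\tau=\lfloor T/m\rfloor\ge4u$, so that $m\tau\ge T/2$. Each block starts from a baseline in which arm 1 has mean $1/2$. A fresh fair coin chooses between a null and an alternative. One update installs the choice, and a second update, in the last $u$ slots, restores the baseline. There are at most $2um\le N_{\rm C}$ change points. We bound the regret of each block conditionally on the earlier blocks.

In Cases 2 and 3 the first update opens the block, so the targets are in force for at least $\tau/2$ slots. These cases also have a *stationary version*, available for every $N_{\rm C}$. It has one block of length $\tau=T$, with the targets in force throughout.

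**A testing bound.** Let $Z$ count the plays other than $\{1\}$ in a block. Let $P_0$ and $P_1$ be the laws of the block's plays and observations under the null and the alternative. Assume the following.

- Under the null, each play other than $\{1\}$ costs at least $a$.
- Under the alternative, playing $\{1\}$ costs at least $a$ in at least $\tau/2$ slots.
- $\mathrm{KL}(P_0,P_1)\le\mathbb E_0Z/n$.

Then the block has regret
$$\Omega(a\min\{n,\tau\}).\tag{12}$$
This is immediate if $\mathbb E_0Z\ge\min\{n/8,\tau/16\}$. Otherwise, Markov's inequality gives $P_0(Z\le\tau/4)\ge3/4$, and Pinsker's inequality gives $P_1(Z\le\tau/4)\ge1/2$. On that event the alternative costs at least $a\tau/4$.

**Case 1: mandatory probing.** With constant means $(1,0,\dots,0)$, every complete episode costs at least $1/2$. This gives $\Omega(T/T_{\rm l})$, and $T/T_{\rm l}\ge\sqrt T$. It also proves the theorem for bounded $T$, so we may assume that $T$ is large.

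**Case 2: a small gap.** Let $\gamma=\min\{1/2,\sigma\sqrt{K/\tau}\}$. Arms $2,\dots,K$ have baseline $1/2-\gamma$. The null keeps the baseline. The alternative raises a uniformly chosen arm $I\ne1$ to $1/2+\gamma$.

A play of $S$ contributes divergence at most $2\gamma^2/(\sigma^2|S|)$ if $I\in S$, and zero otherwise. Averaged over $I$, this is at most $2\gamma^2/(\sigma^2(K-1))\le4/\tau$, and it is zero for $S=\{1\}$. By convexity and the chain rule, (12) applies with $n=\tau/4$ and $a=\gamma/2$. Summing over the blocks, or using the stationary version if $m=0$, gives
$$\Omega\big(\min\{T,\ \sigma\sqrt{K(m+1)T}\}\big).$$

**Case 3: many new means.** Arms $2,\dots,K$ have baseline $1/4$. Fix $k'=\min\{k,K-1\}$ of them, or $k'=K-1$ in the stationary version. Under the null, their targets are $1/4+X_i$, where the $X_i$ are independent $\mathcal N(0,1/(128L))$ variables clipped to $[-1/8,1/8]$. The alternative adds $1/2$ to the target of one uniformly chosen arm $I$ among them. The two cost assumptions hold with $a=1/16$.

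First omit the clipping, and count only the costs $a$ used in the proof of (12). Give the player noiseless averages, from which it can simulate the noisy ones. Each play other than $\{1\}$ reveals one known linear functional of the targets. Orthonormalize these functionals in the order played.

A functional in the span of the earlier ones reveals nothing new. For a new unit direction $v$, the answer is conditionally Gaussian with variance $1/(128L)$, and the alternative shifts its mean by $v_I/2$. The divergence is $16Lv_I^2$, whose average over $I$ is $16L/k'$. So (12) applies with $n=k'/(16L)\le\tau$.

Clipping alters a block with probability at most $2Ke^{-L}$. It thus changes the counted cost by at most $2T^{-4}$ in expectation. Each block therefore costs $\Omega(k'/L)$. The stationary version gives $\Omega(K/L)$. If $m\ge1$, the blocks give $\Omega(mk/L)=\Omega(N_{\rm C}/L^2)$. If $m=0$, then $N_{\rm C}<4KL$. In either case we obtain
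$$\Omega\big((K+N_{\rm C})/L^2\big).$$

**Case 4: an unknown time.** Let $m\ge1$ and $r=\lfloor\sqrt\tau/2\rfloor$. If $r<u$, then $\sqrt{mT}\le m\sqrt{2\tau}\le3mu\le N_{\rm C}$, so Case 3 already gives $\Omega(\sqrt{mT}/L^2)$.

Suppose $r\ge u$. Arms $2,\dots,K$ have baseline $0$, which the null keeps. Place $r$ disjoint windows of length $2r$ in the first half of the block. The alternative picks a window uniformly and, in its first $u$ slots, updates arm 2 to mean $1$.

Under the null, each play other than $\{1\}$ costs at least $1/4$. So the block costs $\Omega(r)$ if $\mathbb E_0Z\ge r/2$. Otherwise, under the null, a uniformly chosen window contains only plays of $\{1\}$ with probability at least $1/2$. This event has the same probability under the alternative for that window, because on it the observations agree until the window ends. The second half of the window then costs $r/2$. Either way the block costs $\Omega(r)$, and the total is $\Omega(\sqrt{mT})$.

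**Total.** Since $1+N_{\rm C}/k\le5L(m+1)$,
$$\sqrt{(1+N_{\rm C}/k)(1+\sigma^2K)T}\le\sqrt{5L}\Big(\sqrt T+\sqrt{mT}+\sigma\sqrt{K(m+1)T}\Big).$$
The largest of the four lower bounds is therefore $\Omega(\Psi/L^3)$. ∎
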